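# Size and Degree Limits of Polynomial Safety Certificates for Large-Scale Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study how far the compositional guarantee of Akbarzadeh, Samari, Nejati and Lavaei can be strengthened. Their certificate for a network of $Q$ subsystems is one quadratic inequality, which excludes the states where *all* subsystems are unsafe. We assume that the initial set is a product, and that each local state space contains a line meeting the initial and unsafe sets in segments of fixed proportions. For every fixed degree, we prove that a conjunction of polynomial inequalities needs $\Omega(Q)$ members to certify that *no* subsystem is unsafe. Moreover, for fixed $\alpha>0$ and large $Q$, any such conjunction with at most $Q^{1-\alpha}$ members that holds on the initial set admits a state with a *constant fraction* of unsafe subsystems. Arbitrary Boolean combinations of degree-$d$ inequalities need $\Omega\big(Q/(d^4T_d(r)\ln Q)\big)$ members to certify that no subsystem is unsafe, where $T_d$ is the Chebyshev polynomial and $r$ measures the safety margin. These bounds hold for all dynamics and controllers. Under a row-sum small-gain condition, we construct certificates from the same noisy data. When the initial and unsafe sets are level sets of the local certificates with a common ratio, their degree is optimal up to an additive $O(\ln\ln Q)$.

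**Index Terms:** Safety certificates, large-scale networks, compositional techniques, lower bounds

## I. Introduction

Networks such as power grids and vehicle fleets have thousands of components, and the failure of a single one may be unacceptable. Barrier certificates [2] prove safety by enclosing the initial states in an invariant set that avoids the unsafe ones. For large networks, they are usually assembled from certificates of subsystems.

Akbarzadeh et al. [1] carry out this program for unknown polynomial dynamics. From one noisy trajectory per subsystem, they compute a quadratic control sub-barrier certificate (CSBC) and a local controller. Under a small-gain condition, the sum of the CSBCs is a control barrier certificate (CBC) for the network. Its unsafe set is the *product* of the local unsafe sets. For identical subsystems with levels $\gamma_i<\beta_i$, the same sum bounds the fraction of unsafe subsystems by $\gamma_i/\beta_i$. This ratio exceeds $96\%$ in their benchmarks.

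**Primary Obstacles.** Individual safety can be certified by a maximum of local certificates [3], [4], which uses $Q$ inequalities. Bieker et al. [4, Remark 10] explain why their sum construction does not apply to this specification. That leaves open whether a few better polynomials would suffice, for instance in a vector barrier certificate [5] whose members couple all subsystems. Recent compositional results [6], [7] give further sufficient conditions. The degree lower bounds of [8] concern Lyapunov functions of specially constructed vector fields.

Classical lower bounds do not settle the question. Rabin's linear bound [9] concerns the *exact* verification of simultaneous inequalities. A certificate can exploit the gap between initial and unsafe sets, and one polynomial of high degree can approximate a norm [10]. The recent average-sensitivity bound [11] shows that order $\sqrt Q/d$ polynomials are needed to cut all edges of the Boolean cube. Here we seek a linear bound, and must follow polynomials *outside* the cube on which their signs are known.

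**New Findings.** Under the geometric Assumption 1, we prove two lower bounds. We are not aware of earlier bounds of either kind.

1. For conjunctions of fixed degree, individual safety requires $\Omega(Q)$ inequalities. With $Q^{1-\alpha}$ inequalities, the certified fraction of unsafe subsystems cannot tend to zero (Theorem 1). In this range, the single quadratic of [1] is thus optimal up to a factor independent of $Q$.
2. For arbitrary Boolean combinations, degree $d$ reduces the number of inequalities needed for individual safety below $Q$ by a factor of at most $O(d^4T_d(r)\ln Q)$ (Theorem 2).

Under a row-sum small-gain condition and for level-set specifications, we attain a reduction of order $T_d(r)/d^2$ with the data and controllers of [1] (Theorem 3).

The first proof combines a decomposition theorem of Diakonikolas et al. [13], which refines work of Kane [12], with Weyl differencing and Lindeberg's replacement method as used in [14]. The second weights the cube by a product of polynomials, an idea related to polynomial plank theorems [16].

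## II. System Description

### A. Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and for the cardinality or length of a set. The vectors $G,G^1,G^2,\dots$ are independent standard Gaussians. For a vector-valued polynomial $P$, put $\|P\|=(\mathbb E|P(G)|^2)^{1/2}$. A polynomial is *harmonic of degree $n$* if it is a combination of Hermite products of total degree exactly $n$.

We use the standard bounds (see [12, Section 2])
$$\mathbb E|P(G)|^{2p}\le C_{p,\deg P}\|P\|^{2p},\qquad \|\nabla P\|^2\le(\deg P)\|P\|^2. \tag{1}$$
The second is an equality for harmonic $P$. For scalar $P\ne0$ of degree at most $d$, the Carbery–Wright inequality [15] gives $\Pr(|P(G)|\le\delta\|P\|)\le Cd\,\delta^{1/d}$. None of these constants depends on the number of variables.

The Chebyshev polynomial satisfies $T_d(\cosh u)=\cosh(du)$. Remez's inequality [17] states that, for a univariate $p$ of degree at most $d$ and a subset $E$ of positive measure in an interval $I$,
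$$\sup_I|p|\le T_d\!\left(\tfrac{2|I|}{|E|}-1\right)\sup_E|p|\le\left(\tfrac{4|I|}{|E|}\right)^d\sup_E|p|. \tag{2}$$

### B. Subsystems and Interconnected Network

As in [1], subsystem $i\in\{1,\dots,Q\}$ is
$$\dot x_i=A_i\mathcal M_i(x_i)+B_i\nu_i+D_iw_i,$$
with unknown $A_i,B_i$ and a monomial vector $\mathcal M_i$. The internal input $w_i$ stacks the states of the neighbors $j\in\mathcal N_i$. The initial and unsafe sets $X_{0_i},X_{u_i}$ are disjoint subsets of $X_i\subseteq\mathbb R^{n_i}$. We put $X=\prod_iX_i$ and $X_0=\prod_iX_{0_i}$.

**Assumption 1.** There are $r>1$, $\omega\ge0$ and affine maps $\ell_i:\mathbb R\to\mathbb R^{n_i}$ such that, for all $i$,
$$\ell_i([-1,1])\subseteq X_{0_i},\qquad \ell_i([r,r+\omega])\subseteq X_{u_i}.$$

If the subsystems share initial and unsafe sets with nonempty interiors, this holds with $r$ and $\omega>0$ independent of $Q$.

### C. Separators and Certificates

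**Definition 1.** Let $m,d\ge1$ and $1\le k\le Q$. A set $\mathcal C\subseteq X$ is an *$(m,d)$-separator of level $k$* if:

- $X_0\subseteq\mathcal C$;
- every $x\in\mathcal C$ has fewer than $k$ indices $i$ with $x_i\in X_{u_i}$;
- membership of $x\in X$ in $\mathcal C$ depends only on the signs of $m$ polynomials $q_1(x),\dots,q_m(x)$ of degree at most $d$.

It is *conjunctive* if $\mathcal C=\{x\in X:q_j(x)\ge0\text{ for all }j\}$. It is a *certificate* if closed-loop solutions starting in $\mathcal C$ stay in $\mathcal C$ as long as they stay in $X$.

The CBC of [1, Theorem 3] gives a conjunctive $(1,2)$-certificate of level $Q$. Individual safety is level $1$. Our lower bounds are proved for separators, so they apply to every controller and every way of proving invariance.

> **Problem Formulation:** Determine how the number $m$ of polynomials, their degree $d$ and the level $k$ constrain each other as $Q$ grows. Construct certificates from data that approach these limits.

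## III. Size of Conjunctive Certificates

We show that a polynomial that is nonnegative on a cube stays positive with high probability when many coordinates leave the cube, provided that a few designated coordinates do not. We use the following part of [13, Theorem 4.1 and Definition 2.2].

**Lemma 1 (Diakonikolas et al.).** Let $d,M\in\mathbb N^+$ and $N:\mathbb N^+\to\mathbb N^+$. There are $s_0,\delta_0>0$, independent of the number of variables, with the following property. Let $0<\delta<\delta_0$, and let $q$ have degree at most $d$ and $\|q\|=1$. Then there are harmonic polynomials $g=(g_1,\dots,g_s)$, with $s\le s_0$, degrees in $\{1,\dots,d\}$ and norms at most one, and a polynomial $h$ of degree at most $d$, such that $\|q-h(g)\|\le\delta^M$ and
$$\Pr\big(|\nabla^np[G^1,\dots,G^{n-1},\cdot\,]|<\delta\big)<\delta^{N(s)}. \tag{3}$$
Here $1\le n\le d$, and $p=\sum_l\lambda_lg_l$ is any combination of the members of degree $n$ with $|\lambda|=1$.

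Fix $d$, an integer $a\ge2$, $r>1$ and $\omega>0$. Define
$$b=(d+1)(d+3),\qquad K=(8b+9)a+1,$$
$$M=2^{d+1}dbK+2,\qquad N(s)=2^d\big((b+1)s+K\big).$$
Take $s_0$ from Lemma 1, and put $N_0=N(s_0)$ and $J=2d^2N_0$. In this section, constants $C$ and the meaning of "small $\delta$" depend only on $d,a,r,\omega$.

**Lemma 2.** There are $R>1$ and probability measures $\mu,\mu'$ on $\mathbb R$ such that:

1. both have the standard Gaussian moments up to order $J$;
2. $\mu$ is supported in $[-R+1,R-1]$;
3. $\mu'$ is supported in $[-R,R]\cup[Rr,R(r+\omega)]$, and gives mass $\kappa>0$ to the second interval;
4. each is the law of an independent sum $z+u^1+\dots+u^d$, where all $u^l$ have the same fixed, smooth, compactly supported density.

*Proof.* Let $\xi_0,\dots,\xi_J$ be the nodes of the Gauss–Hermite rule with $J+1$ points. Put $R=2+\max_l|\xi_l|$ and $\xi_*=R(r+\omega/2)$. Let $\zeta=u^1+\dots+u^d$, with a smooth density for $u^l$ supported in $[-\sigma,\sigma]$. Consider the equations
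$$\sum_{l=0}^Jp_l\,\mathbb E(\xi_l+\zeta)^n+\kappa\,\mathbb E(\xi_*+\zeta)^n=\mathbb E\,G_1^n,\qquad 0\le n\le J.$$
At $\sigma=\kappa=0$, this is an invertible Vandermonde system in $p$, solved by the positive quadrature weights. Its solution stays positive for small $\sigma$ and $\kappa$. Fix such a $\sigma>0$ with $d\sigma\le\min\{1,R\omega/2\}$. Taking $\kappa=0$ gives $\mu$, and a small $\kappa>0$ gives $\mu'$. ∎

For $S\subseteq\{1,\dots,Q\}$, let $\mathbb P_S$ be the product measure with factor $\mu'$ on $S$ and $\mu$ elsewhere. Moment matching and (1) give
$$\mathbb E_S|P|^{2p}\le C\|P\|^{2p}\qquad\text{for }\deg P\le d^2\text{ and integers }1\le p\le N_0. \tag{4}$$
The next lemma transfers Gaussian small-ball estimates to these measures.

**Lemma 3.** Let $0<N\le N_0$ and let $\delta$ be small. Let $P=\sum_{n=0}^d\alpha_nP_n$, with $\alpha_n\ge0$ and $\sum_n\alpha_n^2=1$, where $P_n$ is vector-valued, $\deg P_n\le n$ and $\|P_n\|\le ds_0$. Suppose that, whenever $\alpha_n>0$,
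$$\Pr\big(|\nabla^nP_n[G^1,\dots,G^n]|<\delta\big)\le\delta^N.$$
Then $\mathbb P_S(|P|\le\delta^b)\le C\delta^{N/2^d}$ for every $S$.

*Proof.* Choose $n$ maximizing $\alpha_n\delta^{-(d+3)n}$, and put $\tau=\delta^{d+2}$. Then $\alpha_{n'}\le\alpha_n\delta^{d+3}$ for $n'>n$. Also $\alpha_n\ge\delta^{d(d+3)}/\sqrt{d+1}$, so $\delta^b\le\alpha_n\tau/2$.

By (4), outside an event of probability $C\delta^{N_0}$, all $|P_{n'}|$ are at most $1/(2d\delta)$. There, $|P|\le\delta^b$ implies $|f|\le\tau$, where
$$f=\alpha_n^{-1}\sum_{n'\le n}\alpha_{n'}P_{n'}.$$
If $n=0$, this is impossible, since the hypothesis gives $|f|=|P_0|\ge\delta$.

Let $n\ge1$ and $\mathsf T=\nabla^nP_n$. For an independent standard Gaussian $V$ in the target space,
$$\mathbb P_S(|f|\le\tau)\le2\,\mathbb E_Se^{-|f|^2/(2\tau^2)}=2\,\mathbb E\,e^{\mathrm i\langle V,f\rangle/\tau}.$$
Write the random vector as $z+u^1+\dots+u^d$, using Lemma 2. Apply Cauchy–Schwarz successively in $u^1,\dots,u^n$. Each step takes a difference in the direction $v^l=u^l-\tilde u^l$, where $\tilde u^l$ is an independent copy. Since $\deg f\le n$, we obtain
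$$\big|\mathbb E\,e^{\mathrm i\langle V,f\rangle/\tau}\big|^{2^n}\le\mathbb E\,e^{\mathrm i\langle V,\mathsf T[v^1,\dots,v^n]\rangle/\tau}. \tag{5}$$

Let $\varphi$ be the characteristic function of one coordinate of $u^l$. There is $c_0>0$ with $|\varphi(t)|^2\le(1+c_0t^2)^{-N_0}$ for all real $t$. This follows from positive variance near zero, rapid decay at infinity, and $|\varphi|<1$ in between. Hence the characteristic function of $v^l$ satisfies, for $t\in\mathbb R^Q$,
$$\prod_i|\varphi(t_i)|^2\le(1+c_0|t|^2)^{-N_0}\le e^{-\delta^2|t|^2/2}+C\delta^{N_0}.$$
In the last step, the first term suffices when $|t|^2\le1/\delta$, and the second suffices otherwise.

The phase in (5) is linear in each $v^l$. We may therefore replace $v^l$ by $\delta G^l$, one at a time, at a cost of $C\delta^{N_0}$ each. Integrating out $V$ then bounds (5) by
$$\mathbb E\exp\Big(-\frac{\delta^{2n}|\mathsf T[G^1,\dots,G^n]|^2}{2\tau^2}\Big)+C\delta^{N_0}\le\delta^N+e^{-1/(2\delta^2)}+C\delta^{N_0}.$$
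Taking the $2^n$-th root completes the proof. ∎

**Lemma 4.** There is $L_*=L_*(d,a,r,\omega)$ with the following property. Let $L\ge L_*$, and let $q\not\equiv0$ have degree at most $d$ and be nonnegative on $[-R,R]^Q$. Then there is a set $H$ of at most $L$ coordinates such that
$$\mathbb P_S(q\le0)\le L^{-a}\qquad\text{whenever }S\cap H=\emptyset.$$

*Proof.* We may assume that $q$ is nonconstant and $\|q\|=1$. Apply Lemma 1 with $\delta=L^{-1/(8b+9)}$. The error $\varrho=q-h(g)$ has degree at most $d^2$.

*Step 1: the Jacobian of $g$ is well conditioned.* For a unit vector $\lambda\in\mathbb R^s$, group the terms of $\nabla\langle\lambda,g\rangle$ by degree. By (3), Lemma 3 applies and gives
$$\mathbb P_\emptyset\big(|\nabla\langle\lambda,g\rangle|\le\delta^b\big)\le C\delta^{(b+1)s+K}.$$
Take a union bound over a $(\delta^{b+1}/2)$-net of the unit sphere with at most $C\delta^{-(b+1)s}$ points, and use (4). With $\mathbb P_\emptyset$-probability at least $1-C\delta^K$, the point $y$ satisfies:

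- $|\nabla^ng(y)|\le1/\delta$ for $1\le n\le d$;
- $|\nabla^n\varrho(y)|\le\delta^{M-1}$ for $0\le n\le d^2$;
- $|\nabla\langle\lambda,g\rangle(y)|\ge\delta^b/2$ for every unit $\lambda$.

*Step 2: $g(y)$ is far from the set where $h$ is noticeably negative.* Fix such a $y$ in the support of $\mathbb P_\emptyset$, and put $\eta=\delta^{2b+2}$. The Jacobian of $g$ at $y$ has a right inverse $W$ of operator norm at most $2\delta^{-b}$. For $|v|\le2\eta$, we have $|Wv|\le4\delta^{b+2}\le1$, and Taylor's formula gives
$$|g(y+Wv)-g(y)-v|\le\delta^{-1}|Wv|^2\le\eta.$$
For $|v_0|\le\eta$, the map $v\mapsto v_0+v+g(y)-g(y+Wv)$ therefore sends the closed ball of radius $2\eta$ into itself. By Brouwer's theorem, $g(y)+v_0$ is a value of $g$ on the unit ball around $y$.

That unit ball lies in $[-R,R]^Q$, so $q\ge0$ on it. Taylor's formula also gives $|\varrho|\le3\delta^{M-1}$ there. With $Z=\{v:h(v)<-3\delta^{M-1}\}$, we conclude that
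$$\mathbb P_\emptyset\big(\operatorname{dist}(g,Z)<\eta\big)\le C\delta^K. \tag{6}$$

*Step 3: replacing $\mu$ by $\mu'$.* Mollification gives a smooth $\Psi:\mathbb R^s\to[0,1]$ that equals one on $Z$, vanishes at distance at least $\eta$ from $Z$, and satisfies $|\nabla^{2K}\Psi|\le C\eta^{-2K}$. Put
$$I_i=\|\partial_ig\|^2,\qquad H=\{i:I_i>\eta^4\}.$$
By (1), $\sum_iI_i\le ds_0$. Thus $|H|\le ds_0\delta^{-8b-8}\le L$.

Let $S\cap H=\emptyset$, and change the coordinates in $S$ from $\mu$ to $\mu'$ one at a time. For coordinate $i$, let $g^{(i)}$ be the Gaussian average of $g$ over $y_i$. The Hermite expansion gives $\|g-g^{(i)}\|^2\le I_i$.

Expand $\Psi(g)$ about $g^{(i)}$ to order $2K-1$. With the other coordinates fixed, the expansion is a polynomial in $y_i$ of degree at most $J$. It has the same mean under $\mu$ and $\mu'$. By (4), the remainder has mean absolute value at most $C\eta^{-2K}I_i^K$. The total change in $\mathbb E\Psi(g)$ is therefore at most
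$$C\eta^{-2K}\sum_{i\notin H}I_i^K\le C\eta^{2K-4}\le C\delta^K.$$
With (6), this gives $\mathbb P_S(g\in Z)\le C\delta^K$. Applying (4) to $\varrho$, we get
$$\mathbb P_S(q<-4\delta^{M-1})\le C\delta^K. \tag{7}$$

*Step 4: values near zero.* Write $q=\sum_n\alpha_nP_n$, with $P_n$ harmonic of degree $n$ and of norm one. By (1), $\nabla^nP_n[G^1,\dots,G^n]$ has second moment $n!\ge1$. By Carbery–Wright, Lemma 3 applies with $N=1/(2d)$ and with $\delta^{2^{d+1}dK}$ in place of $\delta$. It yields
$$\mathbb P_S(|q|\le\delta^{M-2})\le C\delta^K.$$
Since $4\delta^{M-1}\le\delta^{M-2}$, combining this with (7) gives $\mathbb P_S(q\le0)\le C\delta^K\le\delta^{K-1}=L^{-a}$. ∎

Applying Lemma 4 at all scales $L$ gives our first main result.

**Theorem 1.** Let Assumption 1 hold with $\omega>0$. For all integers $d\ge1$ and $a\ge2$, there is $c=c(d,a,r,\omega)>0$ such that every conjunctive $(m,d)$-separator of level $k$ with $m\le cQ$ satisfies
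$$k>\max\big\{1,\ c\min\{Q,(Q/m)^a\}\big\}.$$
In particular, for fixed $d,r,\omega$:

1. level $1$ requires $m=\Omega(Q)$;
2. if $m\le Q^{1-\alpha}$ for a fixed $\alpha>0$, then $k=\Omega(Q)$.

*Proof.* Substitute $x_i=\ell_i(y_i/R)$. Each $q_j$ becomes a polynomial that is nonnegative on $[-R,R]^Q$. Discard those that vanish identically.

Put $L_t=2^tQ/(2m)$ for $t\ge0$. For small $c$, we have $L_0\ge L_*$. Let $H_{j,t}$ be the set given by Lemma 4 for $q_j$ and $L_t$. The complement $U$ of $\bigcup_jH_{j,0}$ has at least $Q/2$ elements. Choose $S\subseteq U$ uniformly among the subsets of size
$$n=\big\lfloor\min\{Q/2,\ L_0^a/16\}\big\rfloor,$$
and then sample $y$ from $\mathbb P_S$.

Fix $j$. If $t$ is the first index such that $S$ meets $H_{j,t+1}$, then $\mathbb P_S(q_j\le0)\le L_t^{-a}$. If there is no such index, this probability is zero. The set $S$ meets $H_{j,t+1}$ with probability at most $4nL_t/Q$. Hence
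$$\Pr\big(q_j(y)\le0\text{ for some }j\big)\le\frac{4mn}{Q}\sum_{t\ge0}L_t^{1-a}\le4nL_0^{-a}\le\frac14.$$

The number of coordinates in $[Rr,R(r+\omega)]$ is binomial with parameters $n$ and $\kappa$. Since $Q\ge Q/m\ge1/c$, we have $\kappa n\ge8$ for small $c$. By Chebyshev's inequality, this number is at least $\kappa n/2$ with probability at least $1/2$.

Some outcome therefore gives a state in $\mathcal C$ with at least $\kappa n/2\ge4$ unsafe subsystems. Thus $k>\kappa n/2$, which proves the bound after decreasing $c$. For item 2, take $a\ge1/\alpha$. ∎

**Remark 1.** The constant $c$ comes from Lemma 1 and is extremely small. Some dependence on $d$ is necessary, by Theorem 3. For quadratics, symmetrization in the manner of Minsky and Papert [18] gives an explicit constant at level $1$.

**Lemma 5.** Under Assumption 1, every conjunctive $(m,2)$-separator of level $1$ has $m\ge Q/\lceil r^2\rceil$.

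*Proof.* Substitute $x_i=\ell_i(y_i)$, and let $\mathbf e_i$ be the coordinate vectors. At each point $r\mathbf e_i$, some $q_j$ is negative. Suppose that one $q_j$ is negative at $s=\lceil r^2\rceil+1$ of these points. Set the other coordinates to zero, and average $q_j$ over the permutations of these $s$ coordinates. The result depends only on $(\sum y_i,\sum y_i^2)$. It is nonnegative on $[-1,1]^s$, and negative when this pair equals $(r,r^2)$.

On the polytope $\{y\in[-1,1]^s:\sum y_i=r\}$, the function $\sum y_i^2$ equals $r^2/s$ at the center and is at least $s-1\ge r^2$ at a vertex. It therefore takes the value $r^2$, a contradiction. ∎

## IV. Trade-Off Between Size and Degree

We now allow arbitrary Boolean combinations and growing degrees. We find a coordinate segment of the initial cube on which all the polynomials are almost constant in relative terms. Their signs then persist up to the unsafe set. The following lemma turns a relative change into an angle.

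**Lemma 6.** Let $0<\delta\le1/2$ and $\Lambda\ge1$. There is a nowhere vanishing vector-valued polynomial $f$ on $\mathbb R$, of degree $O(\Lambda/\delta)$, such that
$$|\langle f(v),f(v')\rangle|\le\tfrac12|f(v)|\,|f(v')|$$
whenever $|v|,|v'|\in[e^{-\Lambda},1]$ and $|v-v'|>\delta(|v|+|v'|)$.

*Proof.* Put $\theta=\delta/1024$. Take the nodes $c=\pm(1-\theta)^l$ for $0\le l\le\lceil\Lambda/\theta\rceil$, and let $f$ have the components
$$f_c(v)=|c|^{1/2}\prod_{c'\ne c}(v-c').$$
Call $c$ *far* from $v$ if $|v-c|>\delta|v|$. We claim that far nodes carry at most $1/16$ of $|f(v)|^2$ when $|v|\in[e^{-\Lambda},1]$.

This is clear if $v$ is a node. Otherwise, $f_c(v)^2$ is proportional to $|c|/(v-c)^2$. Some node has $|c|\ge|v|$ and $|v-c|\le2\theta|v|$, and contributes at least $1/(4\theta^2|v|)$.

A far node satisfies $|c|\le2|v-c|/\delta$. On the interval between $c$ and $(1-\theta)c$, which has length $\theta|c|$, the distance to $v$ is thus within a factor two of $|v-c|$. These intervals have disjoint interiors, so
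$$\sum_{c\text{ far}}\frac{|c|}{(v-c)^2}\le\frac4\theta\int_{|t-v|\ge\delta|v|/2}\frac{dt}{(t-v)^2}=\frac{16}{\theta\delta|v|}.$$
The ratio of the two bounds is $64\theta/\delta=1/16$, as claimed.

Every node is far from $v$ or from $v'$. Cauchy–Schwarz on these two classes bounds the normalized inner product by $\frac14+\frac14$. ∎

**Theorem 2.** There is an absolute constant $C$ such that, under Assumption 1, every $(m,d)$-separator of level $k$ satisfies
$$mk\ge\frac{Q}{C\,d^4\,T_d(r)\ln(2Q)}.$$

*Proof.* Form $n=\lfloor Q/k\rfloor$ disjoint groups of $k$ subsystems. Set $x_i=\ell_i(y_l)$ in group $l$, and $x_i=\ell_i(0)$ outside the groups. Discard the polynomials that vanish identically in $y$. Normalize the others so that $\max_{[-1,1]^n}|q_j|=1$.

Suppose that $n>C_1md^4T_d(r)\ln(2n)$ for a large absolute constant $C_1$. It suffices to find $y\in[-1,1]^n$ such that moving one coordinate to $r$ changes no sign, since the new state would lie in $\mathcal C$ and have $k$ unsafe subsystems.

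Apply Lemma 6 with $\delta=1/(12T_d(r))$ and $\Lambda=4d\ln(2n)$, and put
$$F(y)=\bigotimes_jf(q_j(y)).$$
Its degree $D$ is $O(md\Lambda/\delta)$, so $D\le n/(128d^2)$. Let $\pi$ be the probability measure on the cube with density proportional to $|F|^2$. Let $\mathcal B$ be the set where some $|q_j|$ is less than $e^{-\Lambda}$.

We first bound $\pi(\mathcal B)$. Use polar coordinates centered at a maximizer of $|q_j|$, and parametrize each ray inside the cube by $t\in[0,1]$. The conditional density of $t$ is proportional to $t^{n-1}|F|^2$, a polynomial of degree less than $2n$. Its Legendre expansion bounds it by $\sum_{l<2n}(2l+1)=4n^2$. By (2), the set of $t$ with $|q_j|<e^{-\Lambda}$ has length at most $4e^{-\Lambda/d}$. Therefore
$$\pi(\mathcal B)\le16mn^2(2n)^{-4}=m/n^2\le1/(80d^2).$$

Next, let $y$ be uniform on the cube, and obtain $y'$ by resampling coordinate $l$ uniformly. Each term of the Legendre expansion of $F$ involves at most $D$ coordinates. Hence, for some $l$,
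$$\mathbb E|F(y)-F(y')|^2\le\frac{2D}n\,\mathbb E|F(y)|^2.$$
Fix this $l$. Now draw $y$ from $\pi$, still resampling uniformly. The inequality
$$|F(y)-F(y')|\le\tfrac12|F(y)| \tag{8}$$
fails with probability at most $8D/n$. When it holds, $|F(y)|^2\le4|F(y')|^2$. The probability that (8) holds and $y'\in\mathcal B$ is thus at most $4\pi(\mathcal B)$. So (8) holds and $y,y'\notin\mathcal B$, except with probability
$$8D/n+5\pi(\mathcal B)\le\varsigma:=1/(8d^2).$$

For such a pair, the normalized inner product of $F(y)$ and $F(y')$ exceeds $1/2$. It is the product of those of the tensor factors. Lemma 6 gives $|q_j(y')-q_j(y)|\le\delta(|q_j(y)|+|q_j(y')|)$, and hence
$$|q_j(y')-q_j(y)|\le4\delta|q_j(y)|\qquad\text{for all }j. \tag{9}$$
By averaging, there is $y\notin\mathcal B$ for which (9) holds on a set $E\subseteq[-1,1]$ of values $y'_l$ with $|E|\ge2(1-\varsigma)$.

Apply (2) with $I=[-1,r]$. We have
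$$\frac{r+\varsigma}{1-\varsigma}\le r\cosh(1/d)\le\cosh(\operatorname{arccosh}r+1/d),$$
so the Remez factor is at most $eT_d(r)$. At $y'_l=r$, we obtain
$$|q_j(y')-q_j(y)|\le\tfrac e3|q_j(y)|<|q_j(y)|\qquad\text{for all }j.$$
No sign changes, which is the required contradiction. Since $Q/(2k)\le n\le Q$, the theorem follows. ∎

## V. Compositional Construction from Data

When the data-dependent conditions of [1, Theorem 2] are feasible, they provide local controllers and quadratic CSBCs $\mathbb B_i(x_i)=x_i^\top P_ix_i$ with $P_i\succ0$. These satisfy $\mathbb B_i\le\gamma_i$ on $X_{0_i}$, $\mathbb B_i\ge\beta_i$ on $X_{u_i}$, and
$$\mathbb B_i\ge\phi_i|x_i|^2,\qquad\mathcal L\mathbb B_i\le-\varepsilon_i\mathbb B_i+\rho_i|w_i|^2\qquad\text{on }X,$$
where $\mathcal L$ is the closed-loop Lie derivative. Put $v_i=\mathbb B_i/\gamma_i$ and $\varepsilon=\min_i\varepsilon_i$. Let $\mathsf G_{ij}=\rho_i\gamma_j/(\varepsilon\gamma_i\phi_j)$ for $j\in\mathcal N_i$, and $\mathsf G_{ij}=0$ otherwise. Then
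$$\mathcal Lv_i\le\varepsilon\Big(-v_i+\sum_j\mathsf G_{ij}v_j\Big). \tag{10}$$

**Assumption 2.** Such CSBCs are given, $\beta_i\ge\bar r^2\gamma_i$ for some $\bar r>1$ and all $i$, and all row sums of $\mathsf G$ are at most $\vartheta<1$.

**Remark 2.** The small-gain condition of [1] bounds column sums. For identical local constants, it implies the row condition whenever the largest in-degree is at most the largest out-degree. Under Assumption 2, (10) shows that $\max_iv_i$ is nonincreasing. Thus $\{x\in X:v_i\le1\text{ for all }i\}$ is a conjunctive $(Q,2)$-certificate of level $1$, as in [3], [4].

To reduce the number of inequalities, we compose the CSBCs with a convex, twice-integrated Chebyshev polynomial. We then form weighted sums of the kind used in small-gain theory [19].

**Theorem 3.** Let Assumption 2 hold, let $d\ge4$, and put $\chi=(1+\vartheta)/(1-\vartheta)$. If
$$\Big\lceil\frac Q{\max\{m,k\}}\Big\rceil<\Pi_d:=\frac{(\bar r^2-1)^2}{8\chi\bar r^5}\cdot\frac{T_d(\bar r)}{d^2},$$
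then the network, with the same local controllers, has a conjunctive $(m,d)$-certificate of level $k$.

*Proof.* Put $n=\lfloor d/2\rfloor-2$, and define $\psi$ by
$$\psi''(v)=1+T_n(2v-1),\qquad\psi(0)=\psi'(0)=0. \tag{11}$$
On $[0,\infty)$, $\psi$ is convex and nondecreasing, and $\psi(1)\le1$. All roots of $T_n(2v-1)$ lie in $[0,1]$, and $T_n(2\bar r^2-1)=T_{2n}(\bar r)$. Therefore
$$T_n(2v-1)\ge T_{2n}(\bar r)\Big(\frac{v-1}{\bar r^2-1}\Big)^n\qquad\text{for }1\le v\le\bar r^2.$$
Integrating twice and using $T_d(\bar r)\le(2\bar r)^5T_{2n}(\bar r)$ gives
$$\psi(\bar r^2)\ge\frac{(\bar r^2-1)^2\,T_{2n}(\bar r)}{(n+1)(n+2)}\ge\chi\Pi_d.$$
By (10), the tangent inequality, and Jensen's inequality with $\psi(0)=0$,
$$\mathcal L\psi(v_i)\le\varepsilon\Big(\psi\Big(\sum_j\mathsf G_{ij}v_j\Big)-\psi(v_i)\Big)\le\varepsilon\Big(\sum_j\mathsf G_{ij}\psi(v_j)-\psi(v_i)\Big).$$

Put $\bar\vartheta=(1+\vartheta)/2$. For a group $I$ of subsystems with indicator vector $\mathbf 1_I$, define
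$$\lambda^\top=\mathbf 1_I^\top\sum_{t\ge0}(\mathsf G/\bar\vartheta)^t,\qquad\mathbb B^I=\sum_i\lambda_i\psi(v_i). \tag{12}$$
Then $\lambda\ge\mathbf 1_I$, $\lambda^\top\mathsf G\le\bar\vartheta\lambda^\top$, and $\sum_i\lambda_i\le\chi|I|$. Hence $\mathbb B^I$ has degree at most $d$ and satisfies $\mathcal L\mathbb B^I\le-\varepsilon(1-\bar\vartheta)\mathbb B^I$. The inequality $\mathbb B^I\le\chi|I|$ holds on $X_0$ and is preserved along solutions in $X$.

Each unsafe member of $I$ contributes at least $\chi\Pi_d$ to $\mathbb B^I$. The inequality thus allows at most $|I|/\Pi_d$ unsafe members. If $m\ge k$, partition the network into at most $m$ groups of size at most $\lceil Q/m\rceil<\Pi_d$. No group can then have an unsafe member. If $m<k$, use a single group, which has at most $Q/\Pi_d<k$ unsafe members. ∎

**Algorithm 1: Data-driven certificate of individual safety with at most $m$ inequalities**

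1. Compute the CSBCs and local controllers from data as in [1], and check Assumption 2.
2. Choose the least $d\ge4$ with $\Pi_d>\lceil Q/m\rceil$, and form $\psi$ by (11).
3. Split the network into at most $m$ groups $I$ of size at most $\lceil Q/m\rceil$.
4. Return the inequalities $\mathbb B^I\le\chi|I|$ from (12).

**Corollary 1.** Let Assumption 2 hold with fixed $\bar r$ and $\vartheta$.

1. If Assumption 1 holds with fixed $r$ and $\omega>0$, then for each fixed $d\ge2$, the least size $m$ of a conjunctive certificate of level $1$ is $\Theta(Q)$.
2. Suppose that $X_{0_i}=\{v_i\le1\}$, $X_i\supseteq\{v_i\le\bar r^2\}$ and $X_{u_i}=\{x_i\in X_i:v_i\ge\bar r^2\}$. Then, uniformly for $Q\ge3$ and $1\le m\le Q$, the least degree of a level-$1$ certificate with $m$ polynomials is
$$\frac{\ln(Q/m)}{\operatorname{arccosh}\bar r}+O(\ln\ln Q).$$
This holds for both conjunctive and general certificates.

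*Proof.* Item 1 follows from Theorem 1 and Remark 2. For item 2, $T_d(\bar r)$ is within a factor two of $e^{d\operatorname{arccosh}\bar r}$. Theorem 3 gives the upper bound, so the least degree $d$ is $O(\ln Q)$. Assumption 1 holds with $r=\bar r$, $\omega=0$ and $\ell_i(t)=tz_i$, where $v_i(z_i)=1$. Theorem 2 then gives $T_d(\bar r)=\Omega\big(Q/(m\ln^5Q)\big)$, which is the lower bound. ∎

**Remark 3.** These results count inequalities and degrees. They do not bound running time, since identical subsystems can share one computation. Nor do they assert that any trajectory becomes unsafe. Under Assumption 2, every subsystem stays safe, but small certificates cannot prove it.

## VI. Case Study: Benchmark Networks

We apply Lemma 5 to five benchmarks of [1]. Each has a local initial set $[-\sigma,\sigma]^{n_i}$. For an unsafe point $z$, Assumption 1 holds with $r=\max_l|z_l|/\sigma$ and $\ell_i(t)=tz/r$.

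The fifth column is $\lfloor Q\gamma_i/\beta_i\rfloor$, the bound on simultaneously unsafe subsystems implied by the levels reported in [1], which we take as given. The last column is a lower bound on the size of any conjunction of quadratic inequalities that certifies individual safety.

| Network | $Q$ | $z$ | $r$ | Unsafe count allowed by the levels | Quadratics needed |
|---|---|---|---|---|---|
| Lorenz, fully connected | 1000 | $(8,11,4)$ | $11/3$ | 976 | $\ge72$ |
| Spacecraft, line | 2000 | $(2.5,4,2.5)$ | $2$ | 1954 | $\ge500$ |
| Lu, star | 2000 | $(10,5.5,6.5)$ | $2$ | 1946 | $\ge500$ |
| Duffing, ring | 2000 | $(6,5)$ | $3/2$ | 1931 | $\ge667$ |
| Chen, fully connected | 1000 | $(3.5,5,4)$ | $2$ | 975 | $\ge250$ |

The last column depends only on the specification. It is unaffected by more data, less noise, an exact model or a centralized controller.

## VII. Conclusion

We established limits on polynomial safety certificates for networks satisfying Assumption 1 with $\omega>0$. At fixed degree, conjunctions of $Q^{1-\alpha}$ inequalities leave a constant fraction of the subsystems uncertified, and individual safety needs $\Omega(Q)$ inequalities. For level-set specifications under a row-sum small-gain condition, we determined the optimal degree for every number of inequalities up to an additive $O(\ln\ln Q)$, and attained it from the data used in [1]. Two questions remain open: whether the constant-fraction bound extends to all $m\le cQ$, and whether the logarithm in Theorem 2 can be removed.
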